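\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cc}{\mathfrak c}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\begin{document}
\title[The Price of Selecting a Product Kernel]{The Price of Selecting a Whole Product Kernel in Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nonparametric estimators ; Product kernels ; Oracle inequalities ; Anisotropy ; Regression model.}

\begin{abstract}
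In the model $Y = b(X)+\sigma(X)\varepsilon$, where $X$ has a density $f$ on $[0,1]^d$ with $d\geqslant 2$, the usual estimators of $bf$ and $f$ involve a product of $d$ univariate kernels, of which only the bandwidths or the dimensions are selected. We determine the cost of letting the data choose the $d$ factors entirely. The benchmark is the best of all symmetric product kernels satisfying two norm bounds. We assume an exponential moment, that $\E(Y^2|X=\cdot)f$ (or $f$, for density estimation) is bounded away from zero, and that this function and the target have H\"older regularity $(\beta_1,\dots,\beta_d)$. The optimal remainder in the oracle inequality with leading constant exactly $1$ is then of the order of the smaller of the minimax rate and $n^{-\beta_*/(\beta_*+1)}$, where $\beta_*=\min_q\beta_q$. The latter is a bivariate rate, whatever $d$. So the remainder is negligible with respect to the minimax rate if and only if each $1/\beta_q$ is smaller than the sum of the others. It is attained by an aggregate which adapts to the regularity up to any prescribed order. Sums of product kernels are also treated.
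\end{abstract}
\maketitle
\tableofcontents
\noindent
\textbf{MSC2020:} 62G05 ; 62G07 ; 62G08.

\section{Introduction}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. random variables in $[0,1]^d\times\mathbb R$, where $X_1$ has a density $f$, and let $\ell:\mathbb R\to\mathbb R$ be a Borel function. Every kernel $K$ on $[0,1]^d\times[0,1]^d$ provides an estimator
\[
\widehat s_K(x):=\frac1n\sum_{i=1}^nK(X_i,x)\ell(Y_i)
\qquad\text{of}\qquad
s(x):=\E(\ell(Y_1)|X_1=x)f(x).
\]
For $\ell=1$ the target is $f$. In the model $Y_i=b(X_i)+\sigma(X_i)\varepsilon_i$, with centered errors independent of the design, $\ell=\mathrm{Id}$ gives $s=bf$. The standard kernels are products,
\begin{equation}\label{product}
K(x',x)=\prod_{q=1}^dK_q(x_q',x_q),
\end{equation}
with factors of one of the following types.
\begin{itemize}
\item $K_q(t',t)=h_q^{-1}k_q((t'-t)/h_q)$ with $k_q$ even. This gives the Parzen--Rosenblatt estimator and the numerator of the Nadaraya--Watson estimator.
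\item $K_q(t',t)=\sum_{j\leqslant D_q}w_{q,j}\varphi_{q,j}(t')\varphi_{q,j}(t)$ with $(\varphi_{q,j})_j$ orthonormal and $w_{q,j}\in[0,1]$. This gives the anisotropic weighted projection estimators.
\end{itemize}

Most of the theory fixes the shapes $k_q$ or the bases $(\varphi_{q,j})_j$, and lets the data choose $d$ numbers. This can be done by cross-validation (Stone \cite{Stone}), by the method of Goldenshluger and Lepski \cite{GL}, or by the PCO method of Lacour, Massart and Rivoirard \cite{LMR}. Lerasle, Magalh\~aes and Reynaud-Bouret \cite{LMRB} deal with abstract finite sets of kernels for $\ell=1$. Our starting point is the work of Halconruy and Marie \cite{HM}. For a general $\ell$ and a set of at most $n$ kernels, they bound the risk of PCO by $1+\vartheta$ times the best risk in the set, plus a remainder made of $\log(n)^5/n$ and of the squared bias of an overfitting kernel. All their examples have the form (\ref{product}).

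Some infinite families are understood. For $d=1$, Rigollet \cite{Rigollet} and Dalelane \cite{Dalelane} compete with all the convolution kernels having a monotone Fourier transform. In Gaussian regression, the leading constant $1$ is known for finite families of linear estimators (Dalalyan and Salmon \cite{DS}, Bellec \cite{Bellec}) and for ordered ones (Bellec and Yang \cite{BY}). In the monotone and ordered families, all the operators are diagonalized by one known transform. For kernel density estimators, Rigollet and Tsybakov \cite{RT} get the leading constant $1$ with respect to estimators computed on a part of the sample. Unknown univariate bases appear in the literature on low rank tensors (Zhang and Xia \cite{ZX}, Vandermeulen and Ledent \cite{VL}), which is concerned with rates under structural assumptions on the target.

The present paper asks whether the data can choose the factors $K_1,\dots,K_d$ themselves: shapes, bases and weights all together. The benchmark is the set $\mathcal K_{n,1}$ of all symmetric kernels (\ref{product}) whose operator norm is bounded by a given constant and such that $\sup_{x'}\|K(x',.)\|_2^2\leqslant n/\log(n)^3$. This set is infinite-dimensional and not compact, and its best element may use bases tailored to $s$.

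Assume that $d\geqslant2$, that $\ell(Y_1)$ has an exponential moment, that $v:=\E(\ell(Y_1)^2|X_1=\cdot)f$ is bounded away from zero, and that $s$ and $v$ lie in a H\"older ball of regularity $(\beta_1,\dots,\beta_d)$. We build an estimator $\widehat s$ such that, for $n$ large enough,
\begin{equation}\label{main_intro}
\E\|\widehat s-s\|_2^2\leqslant\inf_{K\in\mathcal K_{n,1}}\E\|\widehat s_K-s\|_2^2
+\cc\min\left\{n^{-\frac{\beta_*}{\beta_*+1}},\,n^{-\frac2{2+\gamma}}\right\},
\end{equation}
where $\beta_*:=\min_q\beta_q$ and $\gamma:=\sum_q1/\beta_q$. For $\ell=\mathrm{Id}$ and for $\ell=1$, no estimator has a remainder of smaller order, even if the leading constant $1$ is replaced by any larger one.

The second rate in (\ref{main_intro}) is the minimax rate. The first one is that of a function of two variables, and its exponent does not involve $d$. Thus, selecting the whole product kernel has a cost negligible with respect to the minimax rate exactly when
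\begin{equation}\label{polygon}
\frac1{\beta_q}<\sum_{q'\neq q}\frac1{\beta_{q'}}\textrm{ ; }\forall q\in\{1,\dots,d\},
\end{equation}
that is, when the $1/\beta_q$ are the side lengths of a nondegenerate polygon. This never holds for $d=2$, and it always holds for isotropic classes when $d\geqslant3$. For sums of $J$ products and a leading constant larger than $1$, the optimal remainder is obtained by replacing $n$ by $n/J$ in the first rate.

The lower bound is elementary, and the main difficulty is the leading constant $1$. Truncating the kernel and holding out a part of the sample give a remainder of the order of the geometric mean of the oracle risk and of the remainder in (\ref{main_intro}). Two arguments avoid this loss. First, the variance that a kernel spends at high frequencies is enough to pay for a correction which offsets the truncation bias, and which involves few parameters. Second, families of kernels depending polynomially on $p$ parameters can be aggregated on the sample used to compute them, at a cost of order $(p+\log n)/n$. The resulting $\widehat s$ is an aggregate rather than one of the $\widehat s_K$. It uses the constant $L$ appearing in our assumptions, and no claim is made about its computational cost.

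Section \ref{section_risk} introduces the kernels sets, the reduction to finitely many parameters and the lower bound. Section \ref{section_selection} gives the estimator, its oracle inequalities and the exact order of the remainder. The main proofs are in the appendices.

\section{Risk bounds}\label{section_risk}
We fix a number $L\geqslant4$ and an integer $r\geqslant1$, and we assume that $n\geqslant3$. Put $\Lambda_n:=n/\log(n)^3$.

\begin{assumption}\label{assumption_law}
$\E(\exp(|\ell(Y_1)|/L))\leqslant L$, and $1/L\leqslant v\leqslant L$ on $[0,1]^d$.
\end{assumption}
\noindent
Since $s^2\leqslant vf$, this implies $\|s\|_2^2\leqslant L$. A kernel $K$, symmetric or not, is identified with the operator $\psi\mapsto\int K(x',.)\psi(x')dx'$ on $\mathbb L^2([0,1]^d)$. Its operator and Hilbert--Schmidt norms are denoted by $\|K\|_{\op}$ and $\|K\|_{\HS}$. With $\|K\|_v^2:=\int\|K(x',.)\|_2^2v(x')dx'$,
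\begin{equation}\label{risk}
R_n(K):=\E\|\widehat s_K-s\|_2^2=\|Ks-s\|_2^2+\frac{\|K\|_v^2-\|Ks\|_2^2}{n}.
\end{equation}
For $J\in\mathbb N^*$, let $\mathcal K_{n,J}$ be the set of all symmetric kernels
\[
K(x',x)=\sum_{j=1}^J\prod_{q=1}^dK_{j,q}(x_q',x_q)\textrm{ with }K_{j,q}\in\mathbb L^2([0,1]^2),
\]
such that
\begin{equation}\label{norms}
\|K\|_{\op}\leqslant L\quad\textrm{and}\quad\sup_{x'}\|K(x',.)\|_2^2\leqslant\Lambda_n.
\end{equation}

\begin{remark}
The bounds (\ref{norms}) play the role of \cite[Assumption 2.1.(4) and (1)]{HM}, where $\Lambda_n$ is replaced by a multiple of $n$. A convolution kernel restricted to the cube is in $\mathcal K_{n,1}$ as soon as $\prod_q\|k_q\|_1\leqslant L$ and $\prod_q(\|k_q\|_2^2/h_q)\leqslant\Lambda_n$. A weighted projection kernel is in $\mathcal K_{n,1}$ as soon as $\prod_q\|\sum_{j\leqslant D_q}\varphi_{q,j}^2\|_\infty\leqslant\Lambda_n$. Neither the shapes nor the bases have to be smooth or to belong to a given list.
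\end{remark}

\noindent
\textbf{Notation.} For $m\in(\mathbb N^*)^d$, put $|m|^2:=m_1^2+\dots+m_d^2$, and cut the cube into $m_1\times\dots\times m_d$ congruent cells. Let $\mathcal S_{m,u}$ be the space of the functions which, on each cell, are polynomials of degree less than $u$ in each variable. It is a tensor product of univariate spaces of dimensions $um_q$. Let $\Pi_{m,u}$ be the orthogonal projection onto $\mathcal S_{m,u}$, and put
\[
\mathfrak a_m:=\|s-\Pi_{m,r}s\|_2+\dist_\infty(v,\mathcal S_{m,r})+\dist_\infty(v,\mathcal S_{m,1})^r,
\]
where $\dist_\infty$ is the distance for the supremum norm. Let $\mathcal T_{m,J}$ be the set of the sums of $J$ tensor products of operators on the univariate factors of $\mathcal S_{m,r^2}$, extended by zero on the orthogonal complement of this space. Finally,
\[
\widetilde{\mathcal T}_{m,J}:=\{A+\tau(B-A^2)(\mathrm{Id}-A)\textrm{ ; }A\in\mathcal T_{m,J},\ B\in\mathcal T_{m,J^2}\}
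\quad\textrm{with}\quad\tau:=\frac1{4L^2}.
\]
For $J=1$, both sets are described by $O(|m|^2)$ parameters, although $\mathcal S_{m,r^2}$ has dimension of order $m_1\cdots m_d$. The next proposition shows that they contain good substitutes for every kernel of $\mathcal K_{n,J}$.

\begin{proposition}\label{reduction}
Under Assumption \ref{assumption_law}, there is a constant $\cc$, depending only on $L$ and $r$, with the following property. For every $m$, $J$ and $K\in\mathcal K_{n,J}$, there are $\widetilde A\in\widetilde{\mathcal T}_{m,J}$ and $A\in\mathcal T_{m,J}$ such that
\begin{align}
R_n(\widetilde A)&\leqslant R_n(K)+\cc\left(\mathfrak a_m^2+\frac1n\right),\label{reduction_1}\\
R_n(A)&\leqslant(1+\vartheta)R_n(K)+\cc\left(\frac{\mathfrak a_m^2}\vartheta+\frac1n\right)\textrm{ ; }\forall\vartheta\in\,]0,1].\label{reduction_2}
\end{align}
Moreover, with $\mathfrak m:=L+2r^{2d}$, both $A$ and $\widetilde A$ satisfy
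\begin{equation}\label{norms_2}
\|A\|_{\op}\leqslant\mathfrak m\quad\textrm{and}\quad\sup_{x'}\|A(x',.)\|_2\leqslant\mathfrak m\Lambda_n^{1/2}.
\end{equation}
\end{proposition}

\begin{remark}
The kernel $A$ is a truncation of $K$. The kernel $\widetilde A$ adds to it a smoothed version of the residual, as in Tukey's twicing \cite{Tukey}. Here, the second smoother is built from the part of $K$ which has been cut off.
\end{remark}

We now turn to the lower bound. For $\beta\in\,]0,\infty[^d$, let $\|g\|_\beta$ be the supremum, over $q$ and over the other variables, of the usual H\"older norm of order $\beta_q$ of $x_q\mapsto g(x)$, which includes the supremum norm. Let $\mathcal P_\ell(\beta)$ be the set of the laws of $(X_1,Y_1)$ which satisfy Assumption \ref{assumption_law}, $\|s\|_\beta\leqslant L$ and $\|v\|_\beta\leqslant L$. For $\kappa\geqslant1$, the \emph{price} of $\mathcal K_{n,J}$ is
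\[
\mathfrak P_n(J,\kappa):=\inf_{\widetilde s}\sup_{\mathcal P_\ell(\beta)}\left\{\E\|\widetilde s-s\|_2^2-\kappa\inf_{K\in\mathcal K_{n,J}}R_n(K)\right\},
\]
where $\widetilde s$ ranges over all estimators. With $\beta_*$ and $\gamma$ as in the introduction, put
\[
\rho_{n,J}:=\min\left\{(J/n)^{\frac{\beta_*}{\beta_*+1}},\,n^{-\frac2{2+\gamma}}\right\}.
\]

\begin{theorem}\label{lower_bound}
Let $d\geqslant2$, $\ell\in\{\mathrm{Id},1\}$ and $\kappa\geqslant1$. There are $c>0$ and $n_1$, depending only on $\beta$ and $\kappa$, such that
\[
\mathfrak P_n(J,\kappa)\geqslant c\rho_{n,J}\textrm{ ; }\forall n\geqslant n_1,\ \forall J\geqslant1.
\]
For $\ell=\mathrm{Id}$, this remains true when the design is known to be uniform and the errors to be standard Gaussian.
\end{theorem}

\section{Kernel selection}\label{section_selection}
A subset of a Euclidean space is called \emph{$(p,k)$-algebraic} if it is contained in the image of $\mathbb R^p$ under a polynomial map of degree at most $k$. The estimator is first defined for an abstract collection of such sets.

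\begin{assumption}\label{assumption_families}
$E$ is a finite-dimensional space of piecewise polynomial functions, and $(\mathcal A_\lambda)_\lambda$ is a collection of at most $n^k$ sets of kernels in $E\otimes E$. Each $\mathcal A_\lambda$ is $(p_\lambda,k)$-algebraic for an integer $p_\lambda\geqslant\log n$, and its elements satisfy (\ref{norms_2}) for a given constant $\mathfrak m$.
\end{assumption}

\noindent
\textbf{Notation.} We write $AZ_i:=A(X_i,.)\ell(Y_i)$. The median of an even number of values is the midpoint of the two central ones. Let $u\in E$, $I\subset\{1,\dots,n\}$ and $N\leqslant|I|$. Form $N$ consecutive blocks of $\lfloor|I|/N\rfloor$ indices in $I$, and let $\med_{I,N}(u)$ be the median of the $N$ block averages of $u(X_i)\ell(Y_i)$.

\smallskip
The construction involves an integer $\mathfrak b$ and a number $\mathfrak d$. They depend only on $L$, $\mathfrak m$ and $k$, and are fixed in Step 4 of Subsection \ref{proof_aggregation}.
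\begin{enumerate}
\item \textit{Nets.} Discard the $\lambda$ such that $p_\lambda>n/(16\mathfrak b)$. If none remains, put $\widehat s:=0$. For the norm $\|.\|_{\HS}$, let $\mathcal A_\lambda'$ be a maximal $1/n$-separated subset of $\mathcal A_\lambda$, and let $\mathcal A_\lambda^\circ$ be a maximal $p_\lambda^{1/2}$-separated subset of $\mathcal A_\lambda'$. Assign to each $A\in\mathcal A_\lambda'$ a \emph{center} $A^\circ\in\mathcal A_\lambda^\circ$ such that $\|A-A^\circ\|_{\HS}^2\leqslant p_\lambda$.
\item \textit{Candidates.} Put $n_0:=\lfloor n/2\rfloor$. For each of the finitely many $a=(\lambda,A)$ with $A\in\mathcal A_\lambda'$, put $p_a:=p_\lambda$ and
\[
T_a:=\frac1n\sum_{i=1}^nA_{a,i}Z_i\quad\textrm{with}\quad A_{a,i}:=A^\circ+\frac n{n_0}(A-A^\circ)\mathbf 1_{i\leqslant n_0}.
\]
\item \textit{Comparisons.} Given $a$ and $a'$, put $N:=2\mathfrak b(p_a+p_{a'})$ and, for $I\subset\{1,\dots,n\}$,
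\[
\Delta_I:=\frac1n\sum_{i\in I}(A_{a,i}-A_{a',i})Z_i.
\]
Let $\mu_I:=\med_{I^c,N}(\Delta_I)+\med_{I,N}(\Delta_{I^c})$ if $n/4\leqslant|I|\leqslant3n/4$, and $\mu_I:=0$ otherwise. The median $\widehat\mu(a,a')$ of the $2^n$ numbers $\mu_I$ estimates $\langle T_a-T_{a'},s\rangle_2$. Put
\[
M(a,a'):=\|T_a\|_2^2-\|T_{a'}\|_2^2-2\widehat\mu(a,a')+\mathfrak d\frac{p_a-p_{a'}}n+\frac12\|T_a-T_{a'}\|_2^2.
\]
\item \textit{Weights.} For a probability vector $w$, put $T_w:=\sum_aw_aT_a$ and $V(w):=\sum_aw_a\|T_a-T_w\|_2^2$. Let $\widehat w$ be the minimizer of least Euclidean norm of the convex function
\[
\Psi(w):=\max_{a'}\sum_aw_aM(a,a')-V(w).
\]
The estimator $\widehat s$ is the projection of $T_{\widehat w}$ onto the ball $\{\|.\|_2^2\leqslant L\}$.
\end{enumerate}
The use of the curvature term $V(w)$ comes from $Q$-aggregation (Dai, Rigollet and Zhang \cite{DRZ}, Bellec \cite{Bellec}). Pairwise comparisons by medians of means are used in the tournaments of Lugosi and Mendelson \cite{LM}.

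\begin{proposition}\label{aggregation}
Under Assumptions \ref{assumption_law} and \ref{assumption_families}, there is a constant $\cc$, depending only on $L$, $\mathfrak m$ and $k$, such that
\[
\E\|\widehat s-s\|_2^2\leqslant\min_\lambda\left\{\inf_{A\in\mathcal A_\lambda}R_n(A)+\cc\frac{p_\lambda}n\right\}.
\]
\end{proposition}

From now on, $\widehat s$ is the estimator associated with the following sets, where $J,m_1,\dots,m_d\in\{1,\dots,n\}$, and where only the kernels satisfying (\ref{norms_2}) with $\mathfrak m=L+2r^{2d}$ are kept:
\begin{itemize}
\item $\widetilde{\mathcal T}_{m,J}$, with $p_\lambda=2r^4J^2|m|^2+\lceil\log n\rceil$;
\item $\mathcal T_{m,J}$, with $p_\lambda=r^4J|m|^2+\lceil\log n\rceil$;
\item $\{\Pi_{m,r}\}$ when $m_1\cdots m_d\leqslant\Lambda_n$, with $p_\lambda=\lceil\log n\rceil$.
\end{itemize}
Its only tuning parameters are $L$ and $r$. Here is the main oracle inequality.

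\begin{theorem}\label{oracle}
Under Assumption \ref{assumption_law}, there is a constant $\cc$, depending only on $d$, $L$ and $r$, such that for every $J\in\mathbb N^*$, $m\in(\mathbb N^*)^d$ and $\vartheta\in\,]0,1]$,
\begin{align}
\E\|\widehat s-s\|_2^2&\leqslant\inf_{K\in\mathcal K_{n,J}}R_n(K)+\cc\left(\mathfrak a_m^2+\frac{J^2|m|^2+\log n}n\right),\label{oracle_1}\\
\E\|\widehat s-s\|_2^2&\leqslant(1+\vartheta)\inf_{K\in\mathcal K_{n,J}}R_n(K)+\cc\left(\frac{\mathfrak a_m^2}\vartheta+\frac{J|m|^2+\log n}n\right).\label{oracle_2}
\end{align}
If $m_1\cdots m_d\leqslant\Lambda_n$, then also
\begin{equation}\label{oracle_3}
\E\|\widehat s-s\|_2^2\leqslant\cc\left(\mathfrak a_m^2+\frac{m_1\cdots m_d+\log n}n\right).
\end{equation}
\end{theorem}
\noindent
Together with Theorem \ref{lower_bound}, it determines the price.

\begin{corollary}\label{price}
Let $d\geqslant2$, $\ell\in\{\mathrm{Id},1\}$ and $\beta\in\,]0,r]^d$. As $n\to\infty$:
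\begin{enumerate}
\item For every fixed $J$ and every $\kappa\geqslant1$, including $\kappa=1$,
\[
\mathfrak P_n(J,\kappa)\asymp\min\left\{n^{-\frac{\beta_*}{\beta_*+1}},\,n^{-\frac2{2+\gamma}}\right\}.
\]
\item For every $\kappa>1$, $\mathfrak P_n(J,\kappa)\asymp\rho_{n,J}$ uniformly in $J\geqslant1$.
\item The minimax risk $\mathfrak M_n$ over $\mathcal P_\ell(\beta)$ is of order $n^{-2/(2+\gamma)}$. If (\ref{polygon}) holds, then $\mathfrak P_n(1,1)=o(\mathfrak M_n)$. Otherwise, $\mathfrak P_n(1,\kappa)\asymp\mathfrak M_n$ for every $\kappa\geqslant1$.
\end{enumerate}
The upper bounds hold for every $\ell$, and are attained by $\widehat s$, which does not depend on $\beta$, $J$ or $\kappa$.
\end{corollary}

\begin{remark}
Under (\ref{polygon}), the remainder is also negligible with respect to the worst-case risk of the oracle, since
\[
\sup_{\mathcal P_\ell(\beta)}\ \inf_{K\in\mathcal K_{n,1}}R_n(K)\geqslant\mathfrak M_n-\mathfrak P_n(1,1)=(1-o(1))\mathfrak M_n.
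\]
So, in the worst case, a product kernel chosen with the knowledge of $s$ does not improve on the minimax risk, not even by a constant factor.
\end{remark}

\begin{remark}
When $\kappa=1$ and $J$ grows with $n$, our results only locate the price between constant multiples of $\rho_{n,J}$ and $\rho_{n,J^2}$. We also leave open whether the regularity of $v$ is needed.
\end{remark}

\appendix
\section{Details on kernels sets: proofs of Proposition \ref{reduction} and Theorem \ref{lower_bound}}
\subsection{Proof of Proposition \ref{reduction}}
\noindent\textbf{Step 1.} We choose a projection $P$ such that cutting $K$ by $P$ saves variance. Put $P_0:=0$, $P_j:=\Pi_{m,jr}$ for $1\leqslant j\leqslant r$, $Q_j:=\mathrm{Id}-P_j$ and $e_j:=\|KQ_j\|_{\HS}^2$. Note that $e_0\leqslant\Lambda_n\leqslant n$. Let $\overline v\in\mathcal S_{m,r}$ and $v_0\in\mathcal S_{m,1}$ be best uniform approximations of $v$, with errors $\epsilon$ and $\omega$. Thus $\epsilon+\omega^r\leqslant\mathfrak a_m$.

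We identify functions with multiplication operators. For $1\leqslant j\leqslant r$, the operator $\overline v$ maps the range of $P_{j-1}$ into that of $P_j$, and $v_0$ preserves the range of $P_j$. Hence
\[
Q_jvP_j=Q_j(v-\overline v)P_{j-1}+Q_j(v-v_0)(P_j-P_{j-1}).
\]
Since $\|K\|_v^2=\tr(KvK)$ and $\|K(P_j-P_{j-1})\|_{\HS}^2\leqslant e_{j-1}$,
\begin{align*}
\|K\|_v^2&=\|KP_j\|_v^2+\|KQ_j\|_v^2+2\tr(KQ_jvP_jK)\\
&\geqslant\|KP_j\|_v^2+\frac{e_j}L-2e_j^{1/2}(\epsilon n^{1/2}+\omega e_{j-1}^{1/2})\\
&\geqslant\|KP_j\|_v^2+\frac{e_j}{4L}-4L\epsilon^2n-\left[4L\omega^2e_{j-1}-\frac{e_j}{4L}\right].
\end{align*}
If the bracket is nonpositive for some $j\leqslant r$, choose this $j$. Otherwise $e_j\leqslant16L^2\omega^2e_{j-1}$ for every $j\leqslant r$. We then choose $j=r$, for which the bracket is at most $(16L^2\omega^2)^rn$. In both cases, $P:=P_j$ and $Q:=Q_j$ satisfy
\begin{equation}\label{saving}
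\|KP\|_v^2+\frac{\|KQ\|_{\HS}^2}{4L}\leqslant\|K\|_v^2+\cc n\mathfrak a_m^2
\quad\textrm{and}\quad\|Qs\|_2\leqslant\mathfrak a_m.
\end{equation}

\noindent\textbf{Step 2.} Put $A:=PKP$, $B:=PK^2P$ and $C:=PKQ$. Since $K$ is symmetric,
\[
F:=\tau CC^*=\tau(B-A^2)
\]
satisfies $0\leqslant F\leqslant\mathrm{Id}/4$ and $F=PFP$. Put $\widetilde A:=(\mathrm{Id}-F)A+F$. The projection $P$ is a tensor product, and $K^2$ is a sum of $J^2$ tensor products. So $A\in\mathcal T_{m,J}$, $B\in\mathcal T_{m,J^2}$ and $\widetilde A\in\widetilde{\mathcal T}_{m,J}$.

For the bias, we have
\begin{equation}\label{bias}
Ps-As=P(s-Ks)+CQs\quad\textrm{and}\quad Ps-\widetilde As=(\mathrm{Id}-F)(Ps-As).
\end{equation}
The operator $U:(y,z)\mapsto(\mathrm{Id}-F)(y+\tau^{1/2}Cz)$ is a contraction, because $UU^*=(\mathrm{Id}-F)^2(\mathrm{Id}+F)\leqslant\mathrm{Id}$. Applying it to $y=P(s-Ks)$ and $z=\tau^{-1/2}Qs$ gives
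\[
\|s-\widetilde As\|_2^2=\|Qs\|_2^2+\|Ps-\widetilde As\|_2^2\leqslant\|s-Ks\|_2^2+(1+\tau^{-1})\mathfrak a_m^2.
\]
For the variance, let $(u_i)$ be an orthonormal basis of the range of $P$ such that $Fu_i=t_iu_i$. Then $\widetilde A^*u_i=(1-t_i)Au_i+t_iu_i$ and, by convexity,
\[
\|\widetilde A\|_v^2=\sum_i\int(\widetilde A^*u_i)^2v\leqslant\|A\|_v^2+L\tr(F)\leqslant\|KP\|_v^2+\frac{\|KQ\|_{\HS}^2}{4L}.
\]
Inequality (\ref{reduction_1}) now follows from (\ref{saving}), (\ref{risk}) and $\|Ks\|_2^2\leqslant L^3$. In the same way, (\ref{reduction_2}) follows from $\|A\|_v\leqslant\|KP\|_v$ and from the first identity in (\ref{bias}), which gives
\[
\|s-As\|_2^2\leqslant(1+\vartheta)\|s-Ks\|_2^2+(1+2L^2/\vartheta)\mathfrak a_m^2.
\]

\noindent\textbf{Step 3.} It remains to check (\ref{norms_2}). Clearly $\|A\|_{\op}\leqslant L$ and $\|\widetilde A\|_{\op}\leqslant L+1$. The function $\Pi_{m,u}(x',.)$ is supported by one cell, and its expansion in Legendre polynomials gives
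\begin{equation}\label{legendre}
\|\Pi_{m,u}(x',.)\|_2^2\leqslant u^{2d}m_1\cdots m_d.
\end{equation}
So $\|P(x',.)\|_1\leqslant r^{2d}$. By Minkowski's inequality, $g:=\int P(x',y)K(y,.)dy$ satisfies $\|g\|_2\leqslant r^{2d}\Lambda_n^{1/2}$. Finally, $A(x',.)=Pg$ and $\widetilde A(x',.)=(\mathrm{Id}-F)Pg+\tau Cg$ have norms at most $2\|g\|_2$.\qed

\subsection{Proof of Theorem \ref{lower_bound}}
We use a hypercube of functions on a grid which is much longer in one direction. Their coefficient arrays have low rank in that direction, which only the oracle can exploit.

\smallskip\noindent\textbf{Step 1.} We choose the grid. Assume that $\beta_1=\beta_*$, and put $\rho:=\rho_{n,J}$ and $\nu_q:=\rho^{-1/(2\beta_q)}$. By the definition of $\rho$,
\[
n\rho\leqslant J\nu_1^2\quad\textrm{and}\quad n\rho\leqslant\nu_1\cdots\nu_d.
\]
Uniformly in $J$, the $\nu_q$ tend to infinity. So does $n\rho/\nu_1=n\rho^{1+1/(2\beta_1)}$, because $\rho\geqslant\rho_{n,1}$ and $\gamma>1/\beta_1$.

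Let $\eta\in\,]0,2^{-d}]$ be a small constant, and let $m_1$ be the power of two in $]\nu_1/2,\nu_1]$. For $n$ large enough, $1\leqslant\eta n\rho/m_1\leqslant2^{1-d}\nu_2\cdots\nu_d$. Hence there are powers of two $m_q\leqslant\nu_q$, $q\geqslant2$, such that $D:=m_2\cdots m_d$ and $H:=m_1D$ satisfy
\[
\eta n\rho/2<H\leqslant\eta n\rho.
\]

\noindent\textbf{Step 2.} We bound the risk of any estimator from below. Let $\psi$ be a smooth function with compact support in $]0,1[$, such that $\int\psi=0$ and $\|\psi\|_2=1$. Put $\psi_{q,j}(t):=m_q^{1/2}\psi(m_qt-j+1)$ for $1\leqslant j\leqslant m_q$, and $\psi_i:=\psi_{1,i_1}\otimes\dots\otimes\psi_{d,i_d}$. For $\theta\in\{0,1\}^H$, consider
\[
b_\theta:=n^{-1/2}\sum_i\theta_i\psi_i.
\]
The $\psi_i$ have disjoint supports, so $\|b_\theta\|_\beta\leqslant\cc(H/n)^{1/2}\max_qm_q^{\beta_q}\leqslant\cc\eta^{1/2}$, where $\cc$ depends only on $\beta$ and $\psi$.

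For $\ell=\mathrm{Id}$, take $f=1$ and $Y_1=b_\theta(X_1)+\varepsilon_1$ with $\varepsilon_1$ standard Gaussian. Then $s=b_\theta$ and $v=1+b_\theta^2$. For $\ell=1$, take $f=s=v=1+b_\theta$, with $Y_1$ standard Gaussian and independent of $X_1$. If $\eta$ is small enough, then $|b_\theta|\leqslant1/2$ and these laws belong to $\mathcal P_\ell(\beta)$.

Changing one coordinate of $\theta$ changes $s$ by $n^{-1/2}$ in $\mathbb L^2$. In both models, the Kullback divergence between the corresponding laws of the sample is at most $2$. Given an estimator $\widetilde s$, put $\widetilde\theta_i:=\mathbf 1\{n^{1/2}\langle\widetilde s,\psi_i\rangle_2>1/2\}$. Each error $\widetilde\theta_i\neq\theta_i$ contributes at least $1/(4n)$ to the loss. By Assouad's lemma \cite[Theorem 2.12]{Tsybakov},
\begin{equation}\label{assouad}
\max_\theta\E_\theta\|\widetilde s-s\|_2^2\geqslant\frac1{4n}\cdot\frac{He^{-2}}4\geqslant\frac H{120n}.
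\end{equation}

\noindent\textbf{Step 3.} We bound the risk of the oracle from above. Let $J'$ be the largest power of two not exceeding $\min\{J,D\}$. Cut the set of the indices $(i_2,\dots,i_d)$ into $J'$ congruent boxes $\mathcal B=\mathcal B_2\times\dots\times\mathcal B_d$. For each box, define
\[
U_{\mathcal B,1}:=\mathrm{span}\Big\{\sum_{j=1}^{m_1}\theta_{j,i'}\psi_{1,j}\textrm{ ; }i'\in\mathcal B\Big\},
\qquad U_{\mathcal B,q}:=\mathrm{span}\{\psi_{q,j}\textrm{ ; }j\in\mathcal B_q\}\quad(q\geqslant2).
\]
For one of the boxes, add the constant function to each of these $d$ spaces. The spaces $\bigotimes_qU_{\mathcal B,q}$ are mutually orthogonal, since two distinct boxes have disjoint sides in some direction. Their sum contains $s$. The orthogonal projection $K$ onto this sum is a sum of $J'$ products, and its rank is at most $2^dJ'(D/J')^2$. Its range lies in $\bigotimes_q\mathrm{span}\{1,\psi_{q,1},\dots,\psi_{q,m_q}\}$, so that, for $n$ large enough,
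\[
\|K(x',.)\|_2^2\leqslant\prod_q(1+m_q\|\psi\|_\infty^2)\leqslant\cc n\rho\leqslant\Lambda_n.
\]
Thus $K\in\mathcal K_{n,J}$. Either $J'=D$, or $J'>J/2$ and then $D/(J'm_1)\leqslant2\eta n\rho/(Jm_1^2)\leqslant8\eta$. Since $Ks=s$ and $v\leqslant2$,
\[
R_n(K)\leqslant\frac{2^{d+1}D^2}{J'n}\leqslant2^{d+1}\frac Hn\max\left\{\frac1{m_1},8\eta\right\}.
\]
Choosing $\eta$ small, and then $n$ large, gives $\kappa R_n(K)\leqslant H/(240n)$ for every $\theta$. By (\ref{assouad}), $\mathfrak P_n(J,\kappa)\geqslant H/(240n)\geqslant\eta\rho/480$.\qed

\section{Proofs of the oracle inequalities}
\subsection{Preliminary results}
We rely on Warren's theorem \cite{Warren}, in the form given by Goldberg and Jerrum \cite{GJ}. If $g_1,\dots,g_N$ are real polynomials of degree at most $k$ on $\mathbb R^p$ and $N\geqslant p$, then
\begin{equation}\label{warren}
\left|\{(\mathbf 1_{g_i(\theta)>0})_{i\leqslant N}\textrm{ ; }\theta\in\mathbb R^p\}\right|\leqslant(8ekN/p)^p.
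\end{equation}
The three lemmas below use known techniques. See Zhang and Kileel \cite{ZK} for the entropy of polynomial images, Depersin \cite{Depersin} for medians of means on VC classes, and Esseen \cite{Esseen} for small ball bounds through characteristic functions. In the last two lemmas, Assumption \ref{assumption_law} is in force.

\begin{lemma}\label{packing}
Let $\eta\in\,]0,1]$. If $M$ points of a $(p,k)$-algebraic set lie in a ball of radius $R$ and are $\eta R$-separated, then $\log M\leqslant\cc_kp\log(2/\eta)$, where $\cc_k$ depends only on $k$.
\end{lemma}

\begin{lemma}\label{median}
There is $\mathfrak b_0$, depending only on $k$, with the following property. Let $\mathcal U\subset E$ be a finite deterministic $(p,k)$-algebraic set, and let $\mathfrak b_0p\leqslant N\leqslant n/4\leqslant|I|$. With probability at least $1-e^{-N/1024}$,
\[
|\med_{I,N}(u)-\langle u,s\rangle_2|\leqslant8\|u\|_2(LN/n)^{1/2}\textrm{ ; }\forall u\in\mathcal U.
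\]
\end{lemma}

\begin{lemma}\label{small_ball}
There are $c_0,\varrho_0,n_1>0$, depending only on $L$ and $\mathfrak m$, with the following property. Let $G$ be the difference of two kernels of $E\otimes E$ satisfying (\ref{norms_2}). If $n\geqslant n_1$, $|I|\geqslant n/4$ and $\varrho:=\|G\|_{\HS}\geqslant\varrho_0$, then
\[
\sup_{y\in E}\Prob\left(\Big\|n^{-1/2}\sum_{i\in I}GZ_i-y\Big\|_2\leqslant c_0\varrho\right)\leqslant2e^{-c_0^2\varrho^2/2}.
\]
\end{lemma}

\subsubsection{Proof of Lemma \ref{packing}}
We may assume that the ball is the unit ball and that $M\geqslant2$. Let $(g,g_0)$ be a standard Gaussian vector, with $g_0$ real. The half-space $\{u:\langle g,u\rangle+g_0>0\}$ separates two of our points $u$ and $u'$ with probability $\alpha/\pi$, where $\alpha$ is the angle between $(u,1)$ and $(u',1)$. These two vectors have norms at most $\sqrt2$ and span a parallelogram of area at least $\|u-u'\|$. So $\alpha\geqslant\sin\alpha\geqslant\eta/2$.

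Put $x:=\log(M)/p$ and draw $N:=p\lceil4\pi x/\eta\rceil$ independent half-spaces. The expected number of pairs which are never separated is at most $\binom M2e^{-N\eta/(2\pi)}<1$. Hence some choice of $N$ half-spaces separates all the pairs. By (\ref{warren}),
\[
e^x\leqslant8ek(1+4\pi x/\eta)\leqslant64\pi ek\,e^{x/2}/\eta,
\]
and the result follows.\qed

\subsubsection{Proof of Lemma \ref{median}}
Call a block \emph{bad} for $u$ if the squared difference between its average and $\langle u,s\rangle_2$ exceeds $64L\|u\|_2^2N/n$. Each block has at least $n/(8N)$ elements, and $\E(u(X_1)^2\ell(Y_1)^2)\leqslant L\|u\|_2^2$. By Chebyshev's inequality, a given block is bad with probability at most $1/8$.

For fixed observations, being bad is a polynomial inequality of degree at most $2k$ in the parameter of $u$. We apply to the $N$ blocks the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}. It bounds the probability of a uniform deviation larger than $t$ by $8e^{-Nt^2/32}$ times the shatter coefficient. By (\ref{warren}), the probability that some $u$ has more than $3N/8$ bad blocks is at most
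\[
8(16ekN/p)^pe^{-N/512}.
\]
This is at most $e^{-N/1024}$ when $N/p$ is large enough. Outside this event, the median satisfies the stated bound.\qed

\subsubsection{Proof of Lemma \ref{small_ball}}
Let $S:=n^{-1/2}\sum_{i\in I}GZ_i$ and $W:=n^{-1/2}(GZ_1-GZ_2)$. For $h\in E$, put
\[
\Phi(h):=\left(n\E\sin^2(\langle h,W\rangle_2/2)\right)^{1/2}.
\]
The characteristic function $\phi$ of $n^{-1/2}GZ_1$ satisfies $|\phi|^2=1-2\Phi^2/n$. If $g$ is a standard Gaussian vector of $E$, independent of the sample, then
\begin{equation}\label{fourier}
\E e^{-\|S-y\|_2^2/2}=\E e^{\mathbf i\langle g,S-y\rangle_2}\leqslant\E|\phi(g)|^{|I|}\leqslant\E e^{-\Phi(g)^2/4}.
\end{equation}
The function $\Phi$ is Lipschitz, because
\[
|\Phi(h)-\Phi(h')|^2\leqslant\frac n4\E\langle h-h',W\rangle_2^2\leqslant\frac L2\|G^*(h-h')\|_2^2\leqslant2L\mathfrak m^2\|h-h'\|_2^2.
\]
Moreover,
\[
\E\Phi(g)^2=\frac n2\E(1-e^{-\|W\|_2^2/2})\geqslant\frac n6\E(\|W\|_2^2\mathbf 1_{\|W\|_2\leqslant1}),
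\]
and $n\E\|W\|_2^2=2(\|G\|_v^2-\|Gs\|_2^2)\geqslant2\varrho^2/L-\cc$.

Put $t_n:=4L\log n$. Assumption \ref{assumption_law} gives
\begin{equation}\label{tail}
\Prob(|\ell(Y_1)|>t_n)\leqslant Ln^{-4}.
\end{equation}
We have $\|W\|_2\leqslant2\mathfrak m(|\ell(Y_1)|+|\ell(Y_2)|)\log(n)^{-3/2}$. So, for $n$ large enough, $\|W\|_2>1$ implies that $|\ell(Y_1)|$ or $|\ell(Y_2)|$ exceeds $t_n$. By (\ref{tail}) and the Cauchy--Schwarz inequality, $n\E(\|W\|_2^2\mathbf 1_{\|W\|_2>1})\leqslant\cc$. Therefore $\E\Phi(g)^2\geqslant\varrho^2/(3L)-\cc$.

By the Gaussian Poincar\'e inequality, $\E\Phi(g)\geqslant\varrho/(2\sqrt L)$ if $\varrho_0$ is large enough. Gaussian concentration then gives
\[
\Prob\left(\Phi(g)\leqslant\frac\varrho{4\sqrt L}\right)\leqslant\exp\left(-\frac{\varrho^2}{64L^2\mathfrak m^2}\right).
\]
Hence the right-hand side of (\ref{fourier}) is at most $2e^{-c_0^2\varrho^2}$ for some $c_0>0$. Markov's inequality concludes the proof.\qed

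\subsection{Proof of Proposition \ref{aggregation}}\label{proof_aggregation}
Here, constants depend only on $L$, $\mathfrak m$ and $k$, and $\cc$ may change from line to line. Since $\|\widehat s-s\|_2^2\leqslant4L$, the bound is trivial for bounded $n$ and for the discarded $\lambda$. The kernels satisfying (\ref{norms_2}) have Hilbert--Schmidt norms at most $\mathfrak m\sqrt n$. By (\ref{risk}), $R_n$ is $\cc$-Lipschitz on them for this norm, so replacing $\mathcal A_\lambda$ by $\mathcal A_\lambda'$ costs at most $\cc/n$. By Lemma \ref{packing},
\begin{equation}\label{cardinality}
\log|\mathcal A_\lambda'|\leqslant\cc p_\lambda\log n.
\end{equation}
Fix a deterministic $a_*=(\lambda_*,A_*)$ with $A_*\in\mathcal A_{\lambda_*}'$. It is enough to bound the risk of $\widehat s$ by $R_n(A_*)+\cc p_{a_*}/n$. For any $a=(\lambda,A)$, we use the abbreviations
\begin{gather*}
p:=p_\lambda+p_{\lambda_*},\qquad G:=A^\circ-A_*^\circ,\qquad\varrho:=\|G\|_{\HS},\\
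W_i:=(A_{a,i}-A_{a_*,i})Z_i,\qquad\Delta:=T_a-T_{a_*}=\frac1n\sum_{i=1}^nW_i.
\end{gather*}

\noindent\textbf{Step 1.} We compute the risk of a candidate. The average of the $A_{a,i}$ over $i$ is $A$, and $\|A_{a,i}-A\|_{\HS}^2\leqslant4p_\lambda$. The map $\mathcal V:B\mapsto\E\|BZ_1-Bs\|_2^2$ is a quadratic form, bounded by $L\|B\|_{\HS}^2$. So $\E(T_a)=As$, and
\[
\E\|T_a-As\|_2^2=\frac1{n^2}\sum_i\mathcal V(A_{a,i})=\frac{\mathcal V(A)}n+\frac1{n^2}\sum_i\mathcal V(A_{a,i}-A).
\]
In particular,
\begin{equation}\label{candidate}
\E\|T_{a_*}-s\|_2^2\leqslant R_n(A_*)+4Lp_{a_*}/n.
\end{equation}

\noindent\textbf{Step 2.} We show that there is an event $\Omega_1$, of probability at least $1-\cc/n$, on which
\begin{equation}\label{diagonal}
\frac1n\sum_{i=1}^n\|(A-A')Z_i\|_2^2\leqslant2L\|A-A'\|_{\HS}^2+\cc(p_\lambda+p_{\lambda'})
\end{equation}
for all $\lambda$, $\lambda'$, $A\in\mathcal A_\lambda'$ and $A'\in\mathcal A_{\lambda'}'$.

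The variables $\zeta_i:=\|(A-A')Z_i\|_2^2\mathbf 1_{|\ell(Y_i)|\leqslant t_n}$ have mean at most $L\|A-A'\|_{\HS}^2$. They are bounded by $z_n:=4\mathfrak m^2\Lambda_nt_n^2\leqslant\cc n/\log n$. Since $e^t\leqslant1+2t$ on $[0,1]$, Chernoff's bound gives
\[
\Prob\Big(\sum_i\zeta_i>2n\E(\zeta_1)+z_nx\Big)\leqslant e^{-x}.
\]
Take $x=\cc(p_\lambda+p_{\lambda'})\log n$ with $\cc$ large enough. A union bound using (\ref{cardinality}), together with (\ref{tail}), proves the claim. Applying (\ref{diagonal}) to $G$, $A-A^\circ$ and $A_*-A_*^\circ$, we get on $\Omega_1$, for every $a$,
\begin{equation}\label{diagonal_2}
\frac1n\sum_{i=1}^n\|W_i\|_2^2\leqslant\cc(\varrho^2+p).
\end{equation}

\noindent\textbf{Step 3.} We show that the $W_i$ cannot cancel too much. Precisely, there is an event $\Omega_2\subset\Omega_1$, of probability at least $1-\cc/n$, on which, for every $a$,
\begin{equation}\label{no_cancellation}
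\frac1{n^2}\sum_{i=1}^n\|W_i\|_2^2\leqslant\cc\left(\|\Delta\|_2^2+\frac pn\right).
\end{equation}
Let $t_0\geqslant\max\{1,\varrho_0\}$ be an integer. Fix $\lambda$ and a center $A^\circ\in\mathcal A_\lambda^\circ$ such that $\varrho>t_0\sqrt p$. Let $\mathcal E$ be the event that $\Omega_1$ holds and that $\sqrt n\|\Delta\|_2\leqslant c_0\varrho/2$ for some $A\in\mathcal A_\lambda'$ with this center.

For $I\subset\{n_0+1,\dots,n\}$, let $I'$ be its complement in that set. Put $S_I:=n^{-1/2}\sum_{i\in I}GZ_i$ and $S:=S_I+S_{I'}$. Then $\sqrt n\Delta=y+S$, where $y$ belongs to
\[
\mathcal Y:=\Big\{n^{-1/2}\sum_{i\leqslant n_0}W_i\textrm{ ; }A\in\mathcal A_\lambda'\textrm{ with center }A^\circ\Big\}.
\]
This set depends only on the first $n_0$ observations. It is contained in an affine image of $\mathcal A_\lambda$, so it is $(p_\lambda,k)$-algebraic.

Draw $I$ uniformly, independently of the sample. On $\Omega_1$, by (\ref{diagonal}), the conditional expectation of $\|S-2S_I\|_2^2$ given the sample is
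\[
\frac1n\sum_{i>n_0}\|GZ_i\|_2^2\leqslant c_1^2\varrho^2,
\]
where $c_1$ does not depend on $t_0$. So $\|S-2S_I\|_2\leqslant2c_1\varrho$ with conditional probability at least $3/4$. Also, $|I'|\geqslant n/4$ with probability at least $1/2$. Consequently,
\[
\Prob(\mathcal E)\leqslant4\max_{I:|I'|\geqslant n/4}\Prob\left(\exists y\in\mathcal Y:\|y+S\|_2\leqslant\frac{c_0\varrho}2,\ \|S-2S_I\|_2\leqslant2c_1\varrho\right).
\]
Fix such an $I$, and condition on the observations outside $I'$. This fixes $\mathcal Y$ and $S_I$. The relevant $y$ lie in the ball of center $-2S_I$ and radius $(c_0/2+2c_1)\varrho$. By Lemma \ref{packing}, they are covered by $e^{\cc p}$ balls of radius $c_0\varrho/2$. So $S_{I'}$ has to be within $c_0\varrho$ of one of $e^{\cc p}$ fixed points, and Lemma \ref{small_ball} yields
\[
\Prob(\mathcal E)\leqslant8\exp(\cc p-c_0^2\varrho^2/2).
\]

Let $t\geqslant t_0$ be an integer. By Lemma \ref{packing} again, the logarithm of the number of centers in $\mathcal A_\lambda^\circ$ such that $t\sqrt p<\varrho\leqslant(t+1)\sqrt p$ is at most
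\[
\cc p_\lambda\log\big(2(t+1)\sqrt{p/p_\lambda}\big)\leqslant\cc tp.
\]
For a given $\lambda$, the union of the events $\mathcal E$ thus has probability at most
\[
\sum_{t\geqslant t_0}8\exp(\cc tp-c_0^2t^2p/2)\leqslant e^{-(k+1)p}\leqslant n^{-k-1},
\]
provided that the constant $t_0$ is large enough. Let $\Omega_2$ be obtained by removing from $\Omega_1$ all these events, for all $\lambda$. On $\Omega_2$, every $a$ satisfies $\varrho\leqslant t_0\sqrt p$ or $\varrho\leqslant2\sqrt n\|\Delta\|_2/c_0$. With (\ref{diagonal_2}), this proves (\ref{no_cancellation}).

\smallskip\noindent\textbf{Step 4.} We bound the error of the comparisons with $a_*$. Take an integer $\mathfrak b\geqslant\max\{\mathfrak b_0,512(k+1)\}$. Fix $\lambda$, so that $N=2\mathfrak bp\leqslant n/4$. Call $I\subset\{1,\dots,n\}$ \emph{balanced} if $n/4\leqslant|I|\leqslant3n/4$. Call it \emph{good} if it is balanced and if, for every $A\in\mathcal A_\lambda'$,
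\[
|\mu_I-\langle\Delta,s\rangle_2|\leqslant8(LN/n)^{1/2}(\|\Delta_I\|_2+\|\Delta_{I^c}\|_2).
\]
Given the observations indexed by $I$, the function $\Delta_I$ is affine in $(A,A^\circ)$, so it ranges over a fixed finite $(2p,k)$-algebraic set. The same holds for $I^c$. By two conditional applications of Lemma \ref{median}, a balanced $I$ is good with probability at least $1-2n^{-k-1}$.

For $n$ large enough, the proportion of unbalanced subsets is at most $1/16$. By Markov's inequality and a union bound, there is an event $\Omega_3$, of probability at least $1-32/n$, on which the proportion of good subsets is at least $7/8$ for every $\lambda$.

For a given $a$, the average of $\|\Delta_I-\Delta_{I^c}\|_2^2$ over all $I$ equals $n^{-2}\sum_i\|W_i\|_2^2$. So at least $3/4$ of the subsets satisfy
\[
\|\Delta_I\|_2+\|\Delta_{I^c}\|_2\leqslant\|\Delta\|_2+\|\Delta_I-\Delta_{I^c}\|_2\leqslant\|\Delta\|_2+\frac2n\Big(\sum_i\|W_i\|_2^2\Big)^{1/2}.
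\]
On $\Omega_3$, at least $5/8$ of the subsets are good and satisfy this bound. This controls the median $\widehat\mu(a,a_*)$. Using (\ref{no_cancellation}), we obtain on $\Omega_2\cap\Omega_3$, for every $a$,
\begin{equation}\label{comparison}
2|\widehat\mu(a,a_*)-\langle\Delta,s\rangle_2|\leqslant\cc\sqrt{\frac pn}\left(\|\Delta\|_2+\sqrt{\frac pn}\right)\leqslant\frac12\|\Delta\|_2^2+\mathfrak d\frac{p_a+p_{a_*}}n.
\end{equation}
This fixes $\mathfrak d$. Neither $\mathfrak b$ nor $\mathfrak d$ depends on $a_*$.

\smallskip\noindent\textbf{Step 5.} The map $(a,a')\mapsto M(a,a')-\|T_a-T_{a'}\|_2^2/2$ is antisymmetric. So, for every probability vector $w$,
\[
\sum_{a,a'}w_aw_{a'}M(a,a')=\frac12\sum_{a,a'}w_aw_{a'}\|T_a-T_{a'}\|_2^2=V(w).
\]
The function $V(w)=\sum_aw_a\|T_a\|_2^2-\|T_w\|_2^2$ is concave. By the minimax theorem,
\[
\Psi(\widehat w)=\max_{w'}\min_w\Big\{\sum_{a,a'}w_aw_{a'}'M(a,a')-V(w)\Big\}\leqslant0,
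\]
as seen by taking $w=w'$. On $\Omega_2\cap\Omega_3$, Inequality (\ref{comparison}) gives
\[
\|T_a-s\|_2^2-\|T_{a_*}-s\|_2^2\leqslant M(a,a_*)+2\mathfrak dp_{a_*}/n
\]
for every $a$. Since $\|s\|_2^2\leqslant L$, we get on this event
\begin{align*}
\|\widehat s-s\|_2^2&\leqslant\|T_{\widehat w}-s\|_2^2=\sum_a\widehat w_a\|T_a-s\|_2^2-V(\widehat w)\\
&\leqslant\|T_{a_*}-s\|_2^2+\Psi(\widehat w)+2\mathfrak dp_{a_*}/n.
\end{align*}
The complementary event has probability at most $\cc/n$, and the loss is always at most $4L$. Taking expectations and using (\ref{candidate}) concludes the proof.\qed

\subsection{Proof of Theorem \ref{oracle}}
An element of $\mathcal T_{m,J}$ is a polynomial of degree $d$ in the $r^4J|m|^2$ entries of its factors. An element of $\widetilde{\mathcal T}_{m,J}$ is a polynomial of degree at most $3d$ in $r^4(J+J^2)|m|^2$ entries. There are at most $3n^{d+1}\leqslant n^{3d}$ sets in the collection. So Assumption \ref{assumption_families} holds with $k=3d$, the space $E$ being the sum of the $\mathcal S_{m,r^2}$.

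If $J$ or one of the $m_q$ exceeds $n$, then (\ref{oracle_1}) and (\ref{oracle_2}) follow from $\|\widehat s-s\|_2^2\leqslant4L$. Otherwise, they follow from Propositions \ref{aggregation} and \ref{reduction}. If $m_1\cdots m_d\leqslant\Lambda_n$, then $\Pi_{m,r}$ satisfies (\ref{norms_2}) by (\ref{legendre}), and
\[
R_n(\Pi_{m,r})\leqslant\mathfrak a_m^2+Lr^dm_1\cdots m_d/n.
\]
Proposition \ref{aggregation} then gives (\ref{oracle_3}).\qed

\subsection{Proof of Corollary \ref{price}}
Write $\Pi_{m,u}=\pi_1\cdots\pi_d$, where $\pi_q$ acts on the $q$-th variable. Each $\pi_q$ is local, reproduces the polynomials of degree less than $u$, and has norm at most $u$ on $\mathbb L^\infty$. The identity $\mathrm{Id}-\Pi_{m,u}=\sum_q\pi_1\cdots\pi_{q-1}(\mathrm{Id}-\pi_q)$ and Taylor's formula give
\[
\|g-\Pi_{m,u}g\|_\infty\leqslant\cc\|g\|_\beta\sum_qm_q^{-\min\{\beta_q,u\}}.
\]
We use this with $u=r$ and $u=1$. Since $r\min\{\beta_q,1\}\geqslant\beta_q$, we get $\mathfrak a_m\leqslant\cc\sum_qm_q^{-\beta_q}$ on $\mathcal P_\ell(\beta)$.

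Put $\rho:=\rho_{n,J}$ and $m_q:=\lceil\rho^{-1/(2\beta_q)}\rceil$. Then $\mathfrak a_m^2+\log(n)/n\leqslant\cc\rho$, and there are two cases.
\begin{itemize}
\item If $\rho=(J/n)^{\beta_*/(\beta_*+1)}$, then $J|m|^2/n\leqslant\cc\rho$, and we use (\ref{oracle_2}).
\item If $\rho=n^{-2/(2+\gamma)}$, then $m_1\cdots m_d\leqslant\cc n\rho\leqslant\Lambda_n$ for $n$ large enough, and we use (\ref{oracle_3}).
\end{itemize}
So $\mathfrak P_n(J,\kappa)\leqslant\cc\rho_{n,J}$ for $\kappa>1$, with $\cc$ depending on $\kappa$ but not on $J$. The same argument, with $J^2$ in place of $J$ and (\ref{oracle_1}) in place of (\ref{oracle_2}), gives $\mathfrak P_n(J,1)\leqslant\cc\rho_{n,J^2}$. With Theorem \ref{lower_bound}, this proves (1) and (2).

Inequality (\ref{oracle_3}) also gives $\mathfrak M_n\leqslant\cc n^{-2/(2+\gamma)}$, and Theorem \ref{lower_bound} gives $\mathfrak M_n\geqslant\mathfrak P_n(n,1)\geqslant cn^{-2/(2+\gamma)}$. Finally, $\beta_*/(\beta_*+1)>2/(2+\gamma)$ if and only if $2/\beta_*<\gamma$, which is (\ref{polygon}). This proves (3).\qed

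\begin{thebibliography}{99}
\bibitem{Bellec} P. C. Bellec. \textit{Optimal Bounds for Aggregation of Affine Estimators.} Ann. Statist. 46, 30--59, 2018.
\bibitem{BY} P. C. Bellec and D. Yang. \textit{The Cost-Free Nature of Optimally Tuning Tikhonov Regularizers and Other Ordered Smoothers.} arXiv:1905.12517, 2019.
\bibitem{DRZ} D. Dai, P. Rigollet and T. Zhang. \textit{Deviation Optimal Learning Using Greedy $Q$-Aggregation.} Ann. Statist. 40, 1878--1905, 2012.
\bibitem{DS} A. S. Dalalyan and J. Salmon. \textit{Sharp Oracle Inequalities for Aggregation of Affine Estimators.} Ann. Statist. 40, 2327--2355, 2012.
\bibitem{Dalelane} C. Dalelane. \textit{Exact Oracle Inequality for a Sharp Adaptive Kernel Density Estimator.} arXiv:math/0504382, 2005.
\bibitem{Depersin} J. Depersin. \textit{Robust Subgaussian Estimation with VC-Dimension.} Preprint, 2020.
\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \textit{A Probabilistic Theory of Pattern Recognition.} Springer, 1996.
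\bibitem{Esseen} C.-G. Esseen. \textit{On the Kolmogorov--Rogozin Inequality for the Concentration Function.} Z. Wahrsch. Verw. Gebiete 5, 210--216, 1966.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum. \textit{Bounding the Vapnik--Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers.} Machine Learning 18, 131--148, 1995.
\bibitem{GL} A. Goldenshluger and O. Lepski. \textit{Bandwidth Selection in Kernel Density Estimation: Oracle Inequalities and Adaptive Minimax Optimality.} Ann. Statist. 39, 1608--1632, 2011.
\bibitem{HM} H. Halconruy and N. Marie. \textit{Kernel Selection in Nonparametric Regression.} arXiv:2006.07673, 2020.
\bibitem{LMR} C. Lacour, P. Massart and V. Rivoirard. \textit{Estimator Selection: a New Method with Applications to Kernel Density Estimation.} Sankhya A 79, 298--335, 2017.
\bibitem{LMRB} M. Lerasle, N. Magalh\~aes and P. Reynaud-Bouret. \textit{Optimal Kernel Selection for Density Estimation.} High Dimensional Probability VII, Birkh\"auser, 425--460, 2016.
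\bibitem{LM} G. Lugosi and S. Mendelson. \textit{Risk Minimization by Median-of-Means Tournaments.} J. Eur. Math. Soc. 22, 925--965, 2020.
\bibitem{Rigollet} P. Rigollet. \textit{Adaptive Density Estimation Using the Blockwise Stein Method.} Bernoulli 12, 351--370, 2006.
\bibitem{RT} P. Rigollet and A. B. Tsybakov. \textit{Linear and Convex Aggregation of Density Estimators.} Math. Methods Statist. 16, 260--280, 2007.
\bibitem{Stone} C. J. Stone. \textit{An Asymptotically Optimal Window Selection Rule for Kernel Density Estimates.} Ann. Statist. 12, 1285--1297, 1984.
\bibitem{Tsybakov} A. B. Tsybakov. \textit{Introduction to Nonparametric Estimation.} Springer, 2009.
\bibitem{Tukey} J. W. Tukey. \textit{Exploratory Data Analysis.} Addison-Wesley, 1977.
\bibitem{VL} R. A. Vandermeulen and A. Ledent. \textit{Beyond Smoothness: Incorporating Low-Rank Analysis into Nonparametric Density Estimation.} Advances in Neural Information Processing Systems 34, 2021.
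\bibitem{Warren} H. E. Warren. \textit{Lower Bounds for Approximation by Nonlinear Manifolds.} Trans. Amer. Math. Soc. 133, 167--178, 1968.
\bibitem{ZX} A. Zhang and D. Xia. \textit{Tensor SVD: Statistical and Computational Limits.} IEEE Trans. Inform. Theory 64, 7311--7338, 2018.
\bibitem{ZK} Y. Zhang and J. Kileel. \textit{Covering Number of Real Algebraic Varieties and Beyond: Improved Bounds and Applications.} Preprint, 2023.
\end{thebibliography}
\end{document}
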